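# Polynomial In-Out Algorithm for Cutting Planes and Column Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

In-out separation, known in column generation as dual price smoothing, is a standard remedy for the slow convergence of the cutting-plane loop. It leaves the master problem unchanged and calls the oracle between the master solution and a core point. To our knowledge, it has been open whether any method of this kind runs in polynomial time. We show that the classical methods do not. In dimension $n$, every deterministic rule that probes and moves along this segment needs $\exp(\Omega(n^{1/3}))$ iterations in the worst case, even for relative accuracy of order $n^{-1/3}$. We then give an in-out algorithm with a polynomial guarantee. The algorithm, named *Sparkler*, follows a principle from working set methods for the Lasso: the master should contain the constraints that lie near the core point. It finds them by probing randomly reweighted averages of past master solutions. It reaches accuracy $\varepsilon$ after $\tilde O(n\log(1/\varepsilon))$ master solves and polynomially many oracle calls. The analysis extends to inexact and non-convex masters.

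## 1 Introduction

Many large optimization problems have too many constraints, or too many variables, to be written down. They are usually solved by the cutting-plane loop of Kelley (1960) or by its dual form, column generation. One solves a *master* problem over the constraints known so far, and asks an oracle for a constraint that the solution violates. This loop can need exponentially many iterations (Nesterov, 2004, Section 3.3.2).

A popular remedy is to keep a *core point* and to call the oracle on the segment joining it to the master solution. This idea underlies the supporting hyperplane method (Veinott, 1967), the smoothing rules of Wentges (1997) and Neame (2000), in-out separation (Ben-Ameur and Neto, 2007) and projective cutting planes (Porumbel, 2020). Much effort has gone into tuning the stabilization automatically (Pessoa et al., 2018) or by learning (Wang and Khir, 2026). The existing analyses prove convergence and control the probes that fail to cut off the master solution. We know of no polynomial bound on the number of master solves, and of no lower bound that covers adaptive step rules.

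Methods with complexity guarantees work differently. The level method (Lemaréchal et al., 1995) and the method of Dadush et al. (2022) replace the master solution by another query point, and their bounds are polynomial in $1/\varepsilon$. The methods of Khachiyan (1979), Vaidya (1996) and Bertsimas and Vempala (2004) are polynomial in $\log(1/\varepsilon)$, but they query the center of a localization set and do not use master solutions at all.

Our starting point is the FireWorks algorithm for the non-convex Lasso (Rakotomamonjy et al., 2020), which builds on Blitz (Johnson and Guestrin, 2015). It also moves a feasible point toward the solution of a restricted problem. However, its working set receives every constraint *near* the feasible point, in addition to the one that blocks the segment. Its analysis does not need the restricted problem to be convex. We show that a sampled, affine-invariant version of this selection rule makes in-out separation polynomial.

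Our contributions are as follows.

1. We give a randomized in-out algorithm whose core point moves only toward solutions of the unmodified master. Its probes are convex combinations of master solutions and starting points.
2. We prove that it needs $\tilde O(n\log(1/\varepsilon))$ master solves and $\tilde O(n^3\log^2(1/\varepsilon))$ oracle calls. This holds for any separation oracle and any choice among optimal master solutions, even if all cuts are pruned at every iteration.
3. We prove a lower bound of $\exp(\Omega(n^{1/3}))$ iterations for every deterministic method that probes only on the segment.

Center-based methods use fewer oracle calls than ours. The question addressed here is what can be achieved by averaging master solutions.

**Notation.** Sets are written in calligraphic letters. For $x\in\mathbb R^n$, let $\hat x=(x,1)\in\mathbb R^{n+1}$. For $t>0$, let $\pi(t\hat x)=x$. For a positive definite matrix $M$, let $\|x\|_M=(x^\top Mx)^{1/2}$. The notation $\tilde O$ hides factors polylogarithmic in $n$, in $\log(1/\varepsilon)$ and in the parameter $\kappa$ defined below.

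## 2 Linear optimization with a separation oracle

We first describe the problem and two settings in which it arises.

### 2.1 The optimization problem

We consider
$$z^\star=\min\{c^\top x:\ x\in\mathcal X\cap\mathcal C\},\tag{1}$$
where $\mathcal X\subset\mathbb R^n$ is a known compact set, $\mathcal C$ is closed and convex, and $\mathcal X\cap\mathcal C\ne\emptyset$.

The set $\mathcal C$ is given by an *oracle*, which is a fixed Borel map $q\mapsto\mathcal H(q)$. The *cut* $\mathcal H(q)$ is a closed halfspace or $\mathbb R^n$. It contains $\mathcal C$, and it excludes $q$ whenever $q\notin\mathcal C$. Nothing is assumed about its depth.

We are also given affinely independent points $p_0,\dots,p_n\in\mathcal C\cap\operatorname{conv}\mathcal X$, with centroid $s_0$. Define
$$M_0=\sum_{i=0}^n\hat p_i\hat p_i^\top,\qquad \kappa=\max\Big\{1,\ \max_{x\in\mathcal X}\|\hat x\|_{M_0^{-1}}\Big\},\qquad G=\max_{x,x'\in\mathcal X}c^\top(x-x').$$
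The quantity $\|\hat x\|_{M_0^{-1}}$ is the Euclidean norm of the barycentric coordinates of $x$. Suppose the starting simplex contains the ball of radius $\rho$ around $s_0$, and $\mathcal X$ lies in the ball of radius $R$ around $s_0$. Then each barycentric coordinate is at most $(1+R/\rho)/(n+1)$ in absolute value on $\mathcal X$, so $\kappa\le1+R/\rho$.

**Example 1 (column generation).** Up to sign, a Lagrangian dual asks to minimize a maximum $f$ of exponentially many affine functions over a box. Let $\mathcal C$ be the epigraph of $f$, let $\mathcal X$ be the box times an interval, and minimize the last coordinate. The oracle is the pricing problem.

**Example 2 (integer masters).** In Benders decomposition, $\mathcal X$ is a mixed-integer set. The natural convex relaxation has value
$$z^{\rm conv}=\min\{c^\top x:\ x\in\mathcal C\cap\operatorname{conv}\mathcal X\}.$$
When $\mathcal X$ is convex, $z^{\rm conv}=z^\star$.

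## 3 In-out algorithm and analysis

We begin with the conditions under which a core point certifies near-optimality.

### 3.1 Master problem and optimality

Given a working set $\mathcal A_k$ of cuts, the master problem is
$$r_k\in\arg\min\{c^\top x:\ x\in\mathcal X,\ x\in\mathcal H\text{ for all }\mathcal H\in\mathcal A_k\}.\tag{2}$$
Its value $z_k$ is at most $z^\star$. The core point is updated by
$$s_k=(1-\alpha_k)s_{k-1}+\alpha_kr_k,\qquad\alpha_k\in[0,1].\tag{3}$$

**Proposition 1.** *Let $\omega=\prod_{k\le T}(1-\alpha_k)$ and $\underline z=\max_{k\le T}z_k$. If $s_T\in\mathcal C$, then*
$$z^{\rm conv}\le c^\top s_T\le\underline z+\omega G.$$

*Proof.* We have $s_T=\omega s_0+(1-\omega)\bar r$, where $\bar r$ is a convex combination of $r_1,\dots,r_T$. Hence $s_T\in\operatorname{conv}\mathcal X$, which gives the first inequality. The second follows from $c^\top\bar r\le\underline z$ and $c^\top s_0\le\underline z+G$. ∎

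The steps must therefore be long enough to make $\omega$ small, and short enough to keep the core point feasible.

### 3.2 The Sparkler algorithm

The algorithm keeps a pool of weighted points, consisting of the starting points and the past master solutions. The core point is their weighted mean. To explore its neighborhood, we perturb the weights. For a pool $\mathcal P$ and a parameter $L\ge2$, let
$$Z(\mathcal P)=\sum_{(p,w)\in\mathcal P}w\Big(1+\frac{\xi_p}{L}\Big)\hat p,\tag{4}$$
with one independent standard normal variable $\xi_p$ for each entry of the pool.

A *probe* draws $Z(\mathcal P)$. If all the factors $1+\xi_p/L$ are positive, it returns the cut $\mathcal H(\pi(Z(\mathcal P)))$. Otherwise it returns $\mathbb R^n$ without calling the oracle.

> **Algorithm 1: Sparkler**
>
> **Input:** $p_0,\dots,p_n$ and parameters $L,T,N$.
>
> Set $\mathcal P_0=\{(p_i,1):0\le i\le n\}$ and $W_0=n+1$. For $k=1,\dots,T$:
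>
> 1. Let $\mathcal A_k$ consist of the cuts returned by $N$ independent probes of $\mathcal P_{k-1}$, together with any other valid cuts one wishes to keep.
> 2. Solve the master problem (2) to obtain $r_k$.
> 3. Set $w_k=1/\big(L^2\|\hat r_k\|_{M_{k-1}^{-1}}\big)$, and append $(r_k,w_k)$ to the pool to form $\mathcal P_k$.
> 4. Set $M_k=M_{k-1}+w_k^2\hat r_k\hat r_k^\top$ and $W_k=W_{k-1}+w_k$.
> 5. Update the core point by (3), with $\alpha_k=w_k/W_k$.
>
> **Output:** $s_T$ and $\underline z$.

By construction, $Z(\mathcal P_k)$ is Gaussian with mean $W_k\hat s_k$ and covariance $M_k/L^2$.

**Relation with earlier algorithms.** FireWorks selects all constraints within a Euclidean distance of its feasible point. Here the Euclidean ball is replaced by the Gaussian cloud (4), whose shape is learned from the master solutions, and the constraints are sampled. Each probe point can also be viewed as the outcome of Neame's smoothing, run on the same master solutions with a perturbed start and perturbed steps.

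Several other ingredients are borrowed. Solving over a random sample of constraints goes back to Clarkson (1995). Sampling cuts around the current point is reminiscent of gradient sampling (Burke et al., 2005). Measuring progress by a determinant is standard for ellipsoid and rescaling methods.

### 3.3 Properties of the algorithm

Fix $\varepsilon\in(0,1/2]$ and $\gamma\in(0,1)$. Let $\Lambda=\log(\kappa\sqrt{n+1}/\varepsilon)$, and set
$$T=\lceil4(n+1)L^4\Lambda\rceil,\qquad\delta=\frac1{65T},\qquad N=\Big\lceil\max\Big\{\frac4\delta\log_2\frac{2T}\gamma,\ \frac{8(n+1)}\delta\log_2\frac{13}\delta\Big\}\Big\rceil.\tag{5}$$
Here $L\ge2$ is the smallest integer for which $\tau:=e^{-L^2/2}\le1/(150T^2)$. Then $L^2=O(\log(2n\Lambda))$.

We first show that the steps are long on average, whatever points the master returns.

**Proposition 2.** *For any $r_1,\dots,r_T\in\mathcal X$, we have $\prod_{k\le T}(1-\alpha_k)\le\varepsilon$.*

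*Proof.* The product equals $W_0/W_T$. By the matrix determinant lemma, $\det M_k=(1+L^{-4})\det M_{k-1}$. Moreover,
$$\operatorname{tr}(M_0^{-1}M_T)\le n+1+\kappa^2\sum_kw_k^2\le\kappa^2W_T^2.$$
The arithmetic-geometric mean inequality for the eigenvalues of $M_0^{-1}M_T$ gives
$$\frac{\kappa^2W_T^2}{n+1}\ge(1+L^{-4})^{T/(n+1)}\ge\exp\Big(\frac{T}{2(n+1)L^4}\Big)\ge e^{2\Lambda}.$$
Thus $W_T\ge(n+1)/\varepsilon$. ∎

It remains to prove feasibility. Let $\hat{\mathcal C}=\{t\hat x:t>0,\ x\in\mathcal C\}$, which is a convex set. When a point of the cloud moves toward $r_k$, it can leave $\hat{\mathcal C}$ only if the cut at its new position excludes $r_k$. The next lemma shows that this is rare when $r_k$ satisfies most nearby cuts.

**Lemma 1.** *Fix $\mathcal P_{k-1}$ and $r_k$, with $k\le T$. Suppose that a fresh probe of $\mathcal P_{k-1}$ returns a cut excluding $r_k$ with probability at most $\delta$. Let $Z=Z(\mathcal P_{k-1})$ and $Z'=Z+w_k(1+\xi/L)\hat r_k$, where $\xi$ is an independent standard normal variable. Then*
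$$\Pr\big(Z\in\hat{\mathcal C},\ Z'\notin\hat{\mathcal C}\big)\le13\delta+29T\tau.$$

Summing over the iterations shows that more than half of the cloud stays feasible, and this forces its center to be feasible. The proofs of the lemma and of the following theorem are in the supplementary material.

**Theorem 1.** *With the parameters (5), Algorithm 1 solves $T=O(n\Lambda\log^2(2n\Lambda))$ master problems and makes $O(T^2(n\log T+\log(1/\gamma)))$ oracle calls. With probability at least $1-\gamma$, every core point lies in $\mathcal C$ and*
$$z^{\rm conv}\le c^\top s_T\le\underline z+\varepsilon G\le z^\star+\varepsilon G.$$
*In particular, if $\mathcal X$ is convex, then $s_T$ is feasible for (1), and both $c^\top s_T$ and the master bound $\underline z$ are within $\varepsilon G$ of $z^\star$.*

For a non-convex $\mathcal X$, as in Example 2, the theorem says that the master bound reaches $z^{\rm conv}-\varepsilon G$ within the same number of iterations.

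**Inexact master solver.** Proposition 2 and the feasibility argument never use the optimality of $r_k$. Errors in the master are therefore averaged, and do not accumulate.

**Corollary 1.** *Suppose that each $r_k\in\mathcal X$ satisfies the cuts in $\mathcal A_k$ and $c^\top r_k\le z_k+\zeta_k$. With probability at least $1-\gamma$, every core point lies in $\mathcal C$ and*
$$c^\top s_T\le\underline z+\varepsilon G+\sum_k\frac{w_k}{W_T}\zeta_k.$$

*Proof.* Apply $c^\top$ to $s_T=(W_0s_0+\sum_kw_kr_k)/W_T$ and argue as in Proposition 1. ∎

## 4 Lower bound for methods that probe on the segment

**Set-up.** We use Example 1, with a convex piecewise affine function $f\ge0$ on $[-1,1]^n$. At a point $q$, the oracle returns the affine piece of least index that attains $f(q)$. The *model* is the maximum of $0$ and the pieces returned so far.

A *segment method* starts at $s_0=0$. At iteration $k$, it receives a minimizer $r_k$ of the model. It calls the oracle at finitely many adaptively chosen points of $[s_{k-1},r_k]$, and then chooses any $s_k\in[s_{k-1},r_k]$. All of its choices may depend on the whole history, and its computation is unrestricted.

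This class contains Kelley's method and the rules of Wentges and Neame, with arbitrary adaptive parameters. It also contains in-out separation, the supporting hyperplane method and the main loop of projective cutting planes, applied to the epigraph of $f$. For these methods, one simply forgets the last coordinate of the core point.

**Theorem 2.** *Let $b\ge2$ be an integer, let $n\ge6\cdot10^4\,b^3$, and let $J=2^b-3$. For every deterministic segment method, there are a function $f$ with $J+1$ affine pieces and a choice of master solutions, all vertices of the cube, such that:*

1. *$\min f=1/2$ and $f\le49b$ on the cube;*
2. *the master value is $0$ in each of the first $J$ iterations;*
3. *$f\ge1$ on each of the first $J$ segments.*

Thus neither bound comes within relative distance $1/(98b)$ of the optimum for $\exp(\Omega(n^{1/3}))$ iterations. These instances are well conditioned: with $\mathcal X=[-1,1]^n\times[0,100b]$, the upper half of $\mathcal X$ is feasible. Algorithm 1 closes the gap on them to $1/4$ in $\tilde O(n)$ iterations, however the master breaks ties.

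The proof is in the supplementary material. Two variants are proved there as well.

**Unique master solutions.** Like the classical example for Kelley's method, Theorem 2 chooses among optimal master solutions. If the oracle supplies one additional valid cut before each master solve, every master solution can be made unique. The master value then stays below $1/4$, and the other conclusions are unchanged.

**Randomized rules.** Some rules, including that of Wentges, move the core point only when $f$ decreases. A single instance defeats all such rules, including randomized ones.

## 5 Conclusion

We have shown that no deterministic choice of steps makes classical in-out separation or dual price smoothing polynomial. We have also shown that the same master and the same form of core point update suffice for a polynomial bound, once the working set contains a sample of the constraints near the core point.

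The results have limits. The lower bound does not cover randomized segment rules that move uphill, or heuristics that leave the segment, such as directional smoothing. We have not optimized the number of probes, and we have not evaluated the algorithm numerically.

## A Supplementary material

### A.1 Proof of Lemma 1

Define
$$\mathcal E=\{y\in\mathbb R^{n+1}:\ y_{n+1}>0,\ r_k\notin\mathcal H(\pi(y))\}.$$
A standard normal variable is at least $L$ with probability at most $\tau$. The pool has at most $n+1+T\le2T$ entries, so some factor in (4) is non-positive with probability at most $2T\tau$. If all factors are positive and $Z\in\mathcal E$, the probe returns a cut excluding $r_k$. Hence
$$\Pr(Z\in\mathcal E)\le\delta+2T\tau.\tag{6}$$

Let $u=1+\xi/L$. Suppose that $u\in[0,2]$, $Z\in\hat{\mathcal C}$ and $Z'\notin\hat{\mathcal C}$. The last coordinate of $Z'$ is positive, and $q=\pi(Z')$ lies on the segment $[\pi(Z),r_k]$. Since $q\notin\mathcal C$, the convex set $\mathcal H(q)$ excludes $q$. It contains $\pi(Z)\in\mathcal C$, so it must exclude $r_k$. Thus $Z'\in\mathcal E$.

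Now fix $u\in[0,2]$. The vector $Z$ has covariance $\Sigma=M_{k-1}/L^2$, and $Z'$ is its translate by $uw_k\hat r_k$. By the choice of $w_k$,
$$a:=\|uw_k\hat r_k\|_{\Sigma^{-1}}=u/L\le2/L.$$
The ratio of the density of $Z'$ to that of $Z$, evaluated at $Z'$, equals $\exp(a^2/2+a\chi)$ for a standard normal variable $\chi$. When $\chi\le L$, this ratio is at most $e^{5/2}<13$. Therefore
$$\Pr(Z'\in\mathcal E\mid u)\le13\Pr(Z\in\mathcal E)+\tau.$$

Finally, $u\notin[0,2]$ with probability at most $2\tau$. By (6), the probability in the lemma is at most
$$13(\delta+2T\tau)+3\tau\le13\delta+29T\tau.\qquad∎$$

### A.2 Proof of Theorem 1

We use the $\varepsilon$-net theorem in the form given by Blumer et al. (1989). Consider a family of sets of VC dimension at most $\nu$, subject to a measurability condition that halfspaces satisfy. Draw
$$N\ge\max\Big\{\frac4\delta\log_2\frac2{\gamma'},\ \frac{8\nu}\delta\log_2\frac{13}\delta\Big\}$$
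independent samples from any distribution. With probability at least $1-\gamma'$, they meet every set in the family whose probability exceeds $\delta$.

Represent the cut $\{x:g^\top\hat x\le0\}$ by $g\in\mathbb R^{n+1}$, with $g=0$ for $\mathbb R^n$. The cuts that exclude a point $r$ form the homogeneous halfspace $\{g:g^\top\hat r>0\}$. As $r$ varies, these sets form a family of VC dimension at most $n+1$.

Apply the net theorem at each iteration, conditionally on the past, with $\gamma'=\gamma/T$. Its conclusion holds for all $r$ simultaneously, and $r_k$ satisfies every sampled cut. So, with probability at least $1-\gamma$, the hypothesis of Lemma 1 holds at all $T$ iterations.

Fix such a run, so that all pools are now deterministic. Using new independent normal variables, define
$$Z_0=Z(\mathcal P_0),\qquad Z_k=Z_{k-1}+w_k(1+\xi_k/L)\hat r_k.$$
Then $Z_k$ has the law of $Z(\mathcal P_k)$. Since every $p_i$ lies in $\mathcal C$, we have $\Pr(Z_0\notin\hat{\mathcal C})\le(n+1)\tau\le T\tau$. By Lemma 1, for every $k\le T$,
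$$\Pr(Z_k\notin\hat{\mathcal C})\le T\tau+T(13\delta+29T\tau)\le13T\delta+30T^2\tau\le\frac25.$$

The vectors $Z_k$ and $2W_k\hat s_k-Z_k$ have the same law. With probability at least $1/5$, both lie in $\hat{\mathcal C}$. By convexity, their midpoint $W_k\hat s_k$ lies in $\hat{\mathcal C}$, which means that $s_k\in\mathcal C$.

The inequalities now follow from Propositions 1 and 2. The number of oracle calls is at most $TN$. ∎

### A.3 Approximating intervals by linear functions

The lower bound uses the known fact that the triangular $0/1$ matrix has polylogarithmic approximate rank (see Alon et al., 2013). We prove the version that we need.

**Lemma 2.** *Let $b,n,J$ be as in Theorem 2. There are points $v_1,\dots,v_{J+1}\in\{-1,1\}^n$ and, for each interval $I\subseteq\{1,\dots,J+1\}$, a vector $\psi_I$ such that*
$$\|\psi_I\|_1\le2b,\qquad|\psi_I^\top v_j-\mathbf 1[j\in I]|\le1/60\quad\text{for all }j.$$

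*Proof.* Let $m=6\cdot10^4\,b^2$, and use $b$ blocks of $m$ coordinates. Any remaining coordinates equal $1$ in every $v_j$ and $0$ in every $\psi_I$.

For each binary string $y$ of length between $1$ and $b$, draw an independent uniform vector $\sigma_y\in\{-1,1\}^m$. Write the integers $0\le j,t<2^b$ with $b$ bits, most significant first. Block $i$ of $v_j$ is $\sigma_{j_1\cdots j_i}$. Define $\phi_t$ by letting its block $i$ be $\sigma_{t_1\cdots t_{i-1}0}/m$ if $t_i=1$, and zero otherwise.

If $j<t$, exactly one nonzero block of $\phi_t$ uses the same string as the corresponding block of $v_j$. If $j\ge t$, none does. Hence $\phi_t^\top v_j-\mathbf 1[j<t]$ is a sum of at most $bm$ independent uniform variables in $\{\pm1/m\}$. By Hoeffding's inequality, its absolute value exceeds $1/120$ with probability at most
$$2\exp\big(-m/(28800\,b)\big)\le2e^{-2b}.$$
Since $4^b\cdot2e^{-2b}<1$ for $b\ge2$, some outcome makes all these errors at most $1/120$. Set $\psi_{[i,i']}=\phi_{i'+1}-\phi_i$ and $\psi_\emptyset=0$. ∎

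### A.4 Proof of Theorem 2

The master returns $r_k=v_k$. We define the affine piece $\ell_k$ at the start of iteration $k$, when $s_0,\dots,s_{k-1}$ are known. During that iteration we answer the oracle calls according to $\max(\ell_1,\dots,\ell_k)$. We then check that all answers agree with one function.

**The pieces.** Fix numbers $2\ge c_1>\dots>c_J\ge1$. Write $s_j=(1-\alpha_j)s_{j-1}+\alpha_jv_j$. For a given $k$, let $i$ be the smallest index in $\{0,\dots,k-1\}$ such that
$$\prod_{l=i+1}^{k-1}(1-\alpha_l)>\frac12.\tag{7}$$
Such an index exists because the empty product equals $1$. With the convention $\psi_{\{0\}}=0$, define
$$g_k=\psi_{\{i\}}+2\psi_{[i+1,k-1]}+6\psi_{\{k\}}-3\psi_{[k+1,J+1]},\qquad\ell_k(x)=c_k+g_k^\top(x-s_{k-1}).$$
By Lemma 2, for $j\ge1$, the number $g_k^\top v_j$ is within $1/5$ of the following value:

| $j<i$ | $j=i$ | $i<j<k$ | $j=k$ | $j>k$ |
|:-:|:-:|:-:|:-:|:-:|
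| $0$ | $1$ | $2$ | $6$ | $-3$ |

The point $s_{k-1}$ is a convex combination of $0,v_1,\dots,v_{k-1}$, so $-0.2\le g_k^\top s_{k-1}\le2.2$. It follows that
$$\ell_k(v_j)\le4.4\ \ (j<k),\qquad\ell_k(v_k)\ge4.6,\qquad\ell_k(v_j)<0\ \ (j>k).\tag{8}$$

**Earlier core points.** We claim that
$$g_k^\top s_j\le g_k^\top s_{k-1}\qquad(0\le j\le k-1).\tag{9}$$

First let $i\le j\le k-2$. By (7), the total weight of $v_{i+1},\dots,v_j$ in $s_j$ is less than $1/2$. Hence
$$g_k^\top s_j\le1.7<1.8\le g_k^\top v_{j+1},$$
and so $g_k^\top s_{j+1}\ge g_k^\top s_j$. This proves (9) for $j\ge i$.

Now let $j<i$. Then $g_k^\top s_j\le0.2$. By the minimality of $i$, the total weight of $v_i,\dots,v_{k-1}$ in $s_{k-1}$ is at least $1/2$. Hence $g_k^\top s_{k-1}\ge0.3$, which completes the proof of (9).

**Consistency.** Let $j<k$. By (9) and (8),
$$\ell_k(s_{j-1})\le c_k<c_j=\ell_j(s_{j-1}),\qquad\ell_k(v_j)<\ell_j(v_j).$$
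Thus $\ell_k<\ell_j$ on the whole segment $[s_{j-1},v_j]$. Also $\ell_j\ge1$ on this segment, since this holds at both endpoints. Define
$$f=\max(\ell_1,\dots,\ell_J,1/2).$$
On the $j$-th segment, $f\ge1$, and only $\ell_1,\dots,\ell_j$ can attain the maximum. All answers therefore agree with the oracle for $f$. Since the method is deterministic, the run we have constructed is its run on $f$.

**The master.** At iteration $k$, the model contains only $0$ and some of $\ell_1,\dots,\ell_{k-1}$. By (8), it vanishes at $v_k$. So $v_k$ is an optimal master solution, and the master value is $0$.

By (8) again, $f(v_{J+1})=1/2$, so $\min f=1/2$. Finally, $\|g_k\|_1\le24b$ gives $f\le2+48b\le49b$ on the cube. ∎

### A.5 The two variants

**Unique master solutions.** Before the $k$-th master solve, supply the cut
$$u_k(x)=\frac{1}{4(J+1)}\Big(k-\frac{v_k^\top x}{3n}\Big).$$
On the cube, $0<u_1<\dots<u_J<1/4<f$, so these cuts are valid. The model at iteration $k$ is at least $u_k$, with equality at $v_k$ by (8). Since $v_k$ is the unique minimizer of $u_k$ on the cube, it is the unique master solution. The rest of the proof is unchanged.

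**Randomized rules.** Carry out the construction with all $\alpha_k=0$ and all $c_k=1$. The resulting function does not depend on the method. Every $\ell_k$ equals $1$ at the origin, where the oracle returns $\ell_1$. By (8), $\ell_k$ is the unique largest piece on $(0,v_k]$, and it exceeds $1$ there. A rule that moves the core point only when $f$ decreases therefore keeps it at the origin. The conclusions of Theorem 2 hold for every outcome of its random choices. ∎
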